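\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The maximum of the empirical process standardized at its location:\\ exact two-sided distribution, expansions and tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferger's goodness-of-fit statistics divide the Smirnov and the Kolmogorov statistic by the standard deviation of the empirical process at the point of maximal deviation. Both limit laws under the hypothesis are known, but the exact law has been available only in the one-sided case. We determine the exact two-sided law for every sample size, by means of a joint distribution which also contains the one-sided law. We then find the accuracy of the two limit laws. In both cases the error has exact order $n^{-1/2}$. For the one-sided statistic the next term has order $n^{-1}\log n$, and our expansion has vanishing relative error uniformly on the whole half-line. The two-sided law has an expansion to every order in total variation. Its limit gives asymptotically correct tail probabilities up to $(\frac92\pi^2 n\log n)^{1/8}$, and the constant in this threshold is sharp.
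\end{abstract}

\section{Introduction}
Consider an i.i.d.\ sample $X_1,\ldots,X_n$ from a continuous distribution function $F$, and the hypothesis $H_0:F=F_0$. Write $U_{1:n}\le\dots\le U_{n:n}$ for the ordered values of $U_i=F_0(X_i)$. The largest deviations of the empirical distribution function from $F_0$ are
$$
M_n=\max_{1\le i\le n}\Big(\frac in-U_{i:n}\Big),\qquad M_n^-=\max_{1\le i\le n}\Big(U_{i:n}-\frac{i-1}n\Big),\qquad K_n=\max\{M_n,M_n^-\}.
$$
Let $R$ be the index at which $M_n$ is attained, let $\tau_n=U_{R:n}$, and let $\sigma_n$ be the order statistic at which $K_n$ is attained. Under $H_0$ these are almost surely (a.s.) unique.

Tests based on $M_n$ or $K_n$ react weakly to deviations in the tails. Standardizing the whole empirical process addresses this, but leads to the very slowly attained Gumbel limit of \cite{J}. \cite{F23} therefore standardizes only at the maximizing point and uses
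$$
W_n^*=\frac{M_n}{\sqrt{\tau_n(1-\tau_n)}},\qquad V_n^*=\frac{K_n}{\sqrt{\sigma_n(1-\sigma_n)}}.
$$
Let $H_n$ and $G_n$ be the distribution functions of $\sqrt nW_n^*$ and $\sqrt nV_n^*$ under $H_0$. We write $\bar H_n=1-H_n$, and likewise for other distribution functions. Ferger's main theorem is an exact formula for $H_n$, obtained from the law of $(R,\tau_n)$ in \cite{Gu}. He points out that $G_n$ is not known. Using \cite{F18}, he also proves that $H_n\to H$ and $G_n\to G$, without rates. With $\varphi$ the standard normal density, the two limits have the densities
\begin{equation}\label{limits}
H'(x)=2x^2\varphi(x),\qquad G'(x)=4x^2\varphi(x)\int_0^1\Theta(x^2u)\,\Theta(x^2(1-u))\,du,\qquad x>0,
\end{equation}
where, by Jacobi's identity,
$$
\Theta(r):=\sum_{j\ge0}(-1)^j(2j+1)e^{-2j(j+1)r}=\prod_{j\ge1}(1-e^{-4jr})^3\in(0,1).
$$
(Ferger writes $G$ as a double series. The form (\ref{limits}) comes out of our proofs.) The two-sample version in \cite{F25} has the same scope: an exact one-sided law and two limit theorems.

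We strengthen these results in two ways. First, we find the joint law of $(R,M_n,M_n^-)$. It contains the law of $(R,\tau_n)$ as a marginal and gives $G_n$ for every $n$ (Theorem \ref{exact}). Secondly, we determine how well $H$ and $G$ approximate $H_n$ and $G_n$, both in absolute terms and for small $p$-values (Theorems \ref{one}--\ref{zone}). The two statistics turn out to behave quite differently. The tail of $H$ is accurate only up to about $\sqrt{2\log n}$, after which a polynomial term takes over. The tail of $G$ is accurate up to $(\frac92\pi^2n\log n)^{1/8}$.

Our tools have a long history. \cite{BP} showed that $\tau_n$ is uniformly distributed. Quotients of the polynomials $P_a$ below were used by \cite{K61} and \cite{D} for the probability that the empirical distribution function stays in a band. In the language of L\'evy processes these polynomials are scale functions, and our Lemma \ref{strip} is a pointwise version of the resolvent formula of \cite{Su}; see also \cite{Be}. Expansions for $M_n$ and $K_n$ alone, including the shift by $1/(6n)$ that we meet again, are classical; see \cite{GKS} and \cite{PG}. They do not involve the maximizing point. Local expansions related to Lemmas \ref{locone} and \ref{loctwo} were obtained by \cite{K59} for the simple random walk in a strip, and by \cite{DTW} and \cite{Ta} for lattice walks on a half-line. The joint density of the maximum of the reflected Brownian bridge and its location can be found in \cite{MRKY}.

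Section 2 contains the four theorems with their proofs. Section 3 draws conclusions about convergence rates, critical values and $p$-values. The appendix proves the required facts about a Poisson process confined to a strip or a half-line.

\section{Exact and asymptotic null-distributions}
From now on $F=F_0$, so the $U_i$ are uniform. The letters $c,C$ denote positive constants that may change from line to line. After rescaling by $n$, a maximum has a position $t\in(0,n)$, a height $m>0$ and an integer index $k=t+m$. We always put
$$
u=\frac tn,\qquad \ell=\ell(u)=\sqrt{u(1-u)},\qquad v=n\ell^2,\qquad w=\frac m{\sqrt v}.
$$
Thus $w$ is the corresponding value of the normalized statistic, and $v\le\min\{t,n-t\}\le2v$. For $1\le k\le n$ and $x\ge0$, solving a quadratic equation shows that $w>x$ if and only if
$$
t<t_k(x):=\frac{2k+x^2-x\sqrt{4k(1-k/n)+x^2}}{2(1+x^2/n)}.
$$
Let $P_a(z)=\sum_{0\le j\le a}(j-a)^jz^j/j!$, so that $P_a(0)=1$ for $a\ge0$ and $P_a=0$ for $a<0$. For $m,b>0$ define
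\begin{equation}\label{coef}
\sum_{i\ge0}\alpha_i(m,b)z^i=\frac{P_m(z)P_{m+b-1}(z)}{P_{m+b}(z)}-P_{m-1}(z),\qquad
\sum_{i\ge0}\beta_i(m,b)z^i=\frac{P_b(z)}{P_{m+b}(z)}.
\end{equation}

\begin{theorem}\label{exact}
Let $1\le k\le n$. For every Borel set $E\subseteq(0,k)$ and every positive Borel function $b$,
\begin{equation}\label{joint}
\PP\big(R=k,\ nM_n\in E,\ nM_n^-\le b(nM_n)\big)=\frac{n!}{n^n}\int_E\alpha_{k-1}(m,b(m))\,\beta_{n-k}(m,b(m))\,dm.
\end{equation}
Moreover, for all $n\ge1$ and $x\ge0$,
\begin{equation}\label{Gn}
G_n(x)=1-\frac{2\,n!}{n^n}\sum_{k=1}^n\int_{k-t_k(x)}^k\alpha_{k-1}(m,m)\,\beta_{n-k}(m,m)\,dm.
\end{equation}
Between consecutive multiples of $1/2$, each integrand in (\ref{Gn}) is a polynomial of degree at most $n-1$ with rational coefficients.
\end{theorem}

\begin{proof}
Let $N$ be a Poisson process of rate one, $Y_t=t-N_t$ and $p_n=\PP(N_n=n)=e^{-n}n^n/n!$. Given $N_n=n$, the jump times in $[0,n]$ are distributed as the $nU_{i:n}$. For $0<b\le\infty$ put
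\begin{align*}
A_{m,b}(t)&=\PP\big(m+Y_t=1,\ 0\le m+Y\le m+b\text{ on }[0,t]\big),&&t+m\in\ZZ,\\
B_{m,b}(t)&=\PP\big(Y_t=m,\ 0\le Y\le m+b\text{ on }[0,t]\big),&&t-m\in\ZZ.
\end{align*}
These functions will only be evaluated at $t>0$ in the indicated lattices.

Suppose that the $k$-th jump occurs at $t=k-m$. Up to a null set, the event $\{R=k,\ nM_n^-\le b\}$ says that $m+Y$ stays in $[0,m+b]$. This path runs from $m$ to $1$ during $[0,t)$, jumps to $0$, and runs from $0$ to $m$ during $[t,n]$. By the Mecke formula and the independence of increments, the event has the density
\begin{equation}\label{dens}
p_n^{-1}A_{m,b}(t)B_{m,b}(n-t)
\end{equation}
with respect to $t$. Here $b$ may depend on $m$. The expression vanishes for $k>n$.

Put $z=e^{-1-q}$ and $S(a)=z^{-a}P_a(z)$. Lemma \ref{strip} gives, for $q>0$,
\begin{equation}\label{hat}
\begin{split}
\hat A(q)&:=\sum_te^{-qt}A_{m,b}(t)=\frac{S(m)S(m+b-1)}{S(m+b)}-S(m-1),\\
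\hat B(q)&:=\sum_te^{-qt}B_{m,b}(t)=\frac{S(b)}{S(m+b)}.
\end{split}
\end{equation}
The right sides are the two series in (\ref{coef}) multiplied by $z^{1-m}$ and $z^m$, respectively. Since $e^{-qt}=e^tz^t$, comparing coefficients yields $e^tA_{m,b}(t)=\alpha_{k-1}(m,b)$ and $e^{n-t}B_{m,b}(n-t)=\beta_{n-k}(m,b)$. This proves (\ref{joint}).

The reflection $U_i\mapsto1-U_i$ exchanges $M_n$ and $M_n^-$ and leaves $V_n^*$ unchanged. Also $M_n\ne M_n^-$ a.s. Hence
$$
\bar G_n(x)=2\,\PP(\sqrt nW_n^*>x,\ M_n^-\le M_n),
$$
and (\ref{Gn}) follows on taking $b(m)=m$. Finally, between consecutive multiples of $1/2$, the coefficient of $z^j$ in each of $P_{m-1},P_m,P_{2m-1},P_{2m}$ is a rational polynomial in $m$ of degree at most $j$. This property is preserved by products and by inverting a series with constant term one.
\end{proof}

Letting $b\to\infty$ in (\ref{joint}) gives the law of $(R,\tau_n)$ and hence $H_n$.

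\begin{example}
For $n=2$ the factor in front of the sum in (\ref{Gn}) is $1$. The integrands are $(2m-1)_+$ on $(0,1)$ and $(\min\{2m-1,2-m\})_+$ on $(0,2)$. Their total masses are $1/4$ and $3/4$.
\end{example}

The next theorem describes the centre and the entire tail of the one-sided law in one formula.

\begin{theorem}\label{one}
Uniformly in $n\ge1$ and $x\ge0$,
$$
\bar H_n(x)=\bar H(x)-\frac{\pi x^2\varphi(x)}{3\sqrt n}+\frac{\log n}{18n}\,x^3(x^2-1)(x^2-6)\varphi(x)+\frac1{n(1+x^2)}+O\Big(\frac1{n(1+x^4)}\Big).
$$
\end{theorem}

\begin{proof}
Write $A=A_{m,\infty}(t)$ and $B=B_{m,\infty}(n-t)$. By (\ref{dens}),
$$
\bar H_n(x)=\frac1n\int_0^nT(t)\,dt,\qquad T(t)=\sum_{m\in\ZZ-t,\ w>x}\frac n{p_n}AB.
$$
Below, $J$ is an arbitrarily large fixed integer.

\emph{Step 1: the summands for $v\ge1$.} Put $y=m/\sqrt t=w\sqrt{1-u}$ and $y'=m/\sqrt{n-t}=w\sqrt u$. Lemma \ref{locone}, with the polynomials $a_j,b_j$ given there, shows that
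\begin{align*}
\frac{tA}{2\sqrt{1-u}}&=\varphi(y)\Big(w+\frac{a_1(y)}{\sqrt v}+\frac{\sqrt{1-u}\,a_2(y)}v\Big)+O\Big(\frac{(1+y)^{-J}}{v^{3/2}}+\frac{e^{-cm}}{\sqrt v}\Big),\\
\frac{(n-t)B}{\sqrt u}&=\varphi(y')\Big(w+\frac{b_1(y')}{\sqrt v}+\frac{\sqrt u\,b_2(y')}v\Big)+O\Big(\frac{(1+y')^{-J}}{v^{3/2}}+\frac{e^{-cm}}{\sqrt v}\Big).
\end{align*}
Both main terms are $O((1+m)/\sqrt v)$, and $y^2+y'^2=w^2$. Multiplying, and using $p_n^{-1}=\sqrt{2\pi n}\,(1+O(1/n))$, we get
\begin{equation}\label{local}
\frac n{p_n}AB=\frac1{\sqrt v}\Big[f(w)+O\Big((v^{-3/2}+n^{-1})(1+w)^{-J}+v^{-1}e^{-cm}\Big)\Big].
\end{equation}
Here $f=H'+v^{-1/2}f_1+v^{-1}f_2$ with
\begin{align*}
f_1&=2w\varphi(w)\big(a_1(y)+b_1(y')\big)=\tfrac13\varphi(w)\big[(1-2u)(w^5-4w^3)+2w-w^3\big],\\
f_2&=2\varphi(w)\big(ya_2(y)+y'b_2(y')+a_1(y)b_1(y')\big).
\end{align*}
The function $f_2$ is $\varphi(w)$ times a polynomial in $(w,u)$, and
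$$
f_2|_{u=0}=\tfrac1{36}\varphi(w)(w^8-16w^6+59w^4-42w^2),\qquad f_2|_{u=1}=\tfrac1{36}\varphi(w)(w^8-12w^6+23w^4+6w^2).
$$
For $I_j(x,u)=\int_x^\infty f_j\,dw$, differentiation confirms that
\begin{equation}\label{I}
\begin{split}
I_1(x,u)&=\tfrac13\varphi(x)\big[(1-2u)x^4-x^2\big],\\
I_2(x,0)+I_2(x,1)&=\tfrac1{18}x^3(x^2-1)(x^2-6)\varphi(x).
\end{split}
\end{equation}

\emph{Step 2: summation and integration over $v\ge1$.} For fixed $t$, the values of $w$ form a lattice of mesh $v^{-1/2}$, and $w>x$ means $k>\xi(t):=t+x\sqrt v$. By (\ref{local}) and the Euler--Maclaurin formula,
$$
T(t)=\bar H(x)+\frac{I_1(x,u)}{\sqrt v}+\frac{I_2(x,u)}v+\sum_{i=1}^2\omega_i(\xi(t))\frac{f^{(i-1)}(x)}{v^{i/2}}+O\Big(\frac{v^{-3/2}+n^{-1}}{(1+x)^J}\Big).
$$
The $\omega_i$ are multiples of the periodic Bernoulli functions, so they are bounded and have bounded primitives. The integral of the remainder over $\{t:v\ge1\}$ is $O((1+x)^{-J})$.

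The same is true of the two oscillating terms. Indeed, the supremum and the total variation of $t\mapsto v^{-i/2}f^{(i-1)}(x)$ on $\{v\ge1\}$ are $O((1+x)^{-J-2})$. The set $\{v<1+x^2\}$ has length at most $4(1+x^2)$. On the remaining interval, $\xi'(t)=1+x(1-2u)/(2\sqrt v)$ is monotone and lies in $[\frac12,\frac32]$, so one integration by parts gives the bound.

For the other terms we use $\int_0^1du/\ell=\pi$, $\int_0^1(1-2u)\,du/\ell=0$, $\int_{\{v<1\}}v^{-1/2}dt=O(1)$ and $dt/v=du/(u(1-u))$. The result is
\begin{equation}\label{bulk}
\frac1n\int_{\{v\ge1\}}T\,dt=\bar H(x)-\frac{\pi x^2\varphi(x)}{3\sqrt n}+\frac{\log n}n\big(I_2(x,0)+I_2(x,1)\big)+O\Big(\frac1{n(1+x)^J}\Big).
\end{equation}

\emph{Step 3: the ends.} In view of (\ref{I}) and (\ref{bulk}), it remains to show that
$$
\int_{\{v<1\}}T\,dt=\frac1{1+x^2}+O\Big(\frac1{1+x^4}\Big).
$$
Since $\tau_n$ is uniform \citep{BP}, $0\le T\le1$ almost everywhere. This settles $x\le3$, so let $x>3$.

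If $t>n/2$ and $v<1$, then $B\neq0$ forces $m\le n-t\le2v$ and so $w\le2$. Only $t\le\min\{2,n/2\}$ therefore contributes. We have $A\le\PP(N_t=k-1)$, with equality for $k=1$. The ballot theorem \citep{Tk} gives $B=\frac m{n-t}\PP(N_{n-t}=n-k)$. Thus
$$
\frac n{p_n}AB\le\frac m{1-u}\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}\le\frac{2k\,t^{k-1}}{(k-1)!}.
$$
As $w>x$ implies $t\le2k^2/x^2$, the indices $k\ge2$ contribute at most
$$
\sum_{k\ge2}\frac{k2^{k-1}}{(k-1)!}\int_0^{2k^2/x^2}t\,dt=O(x^{-4}).
$$
For $k=1$ the summand equals $(1-t)(1-u)^{n-2}=1+O(t)$. It is integrated up to $t_1(x)=x^{-2}+O(x^{-4})$, which gives the claim.
\end{proof}

The logarithm is caused by maxima close to $0$ and $1$. For the two-sided statistic such maxima are much rarer, and no logarithm appears at any order.

\begin{theorem}\label{two}
There are smooth functions $G_{(0)}=G,G_{(1)},G_{(2)},\ldots$ on $[0,\infty)$, vanishing at $0$ and with integrable derivatives, such that for every $L\ge1$
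$$
\sup_E\Big|\PP(\sqrt nV_n^*\in E)-\sum_{j<L}n^{-j/2}\int_EG_{(j)}'(w)\,dw\Big|=O(n^{-L/2}).
$$
The supremum is over all Borel sets $E\subseteq[0,\infty)$, and
\begin{equation}\label{G1}
G_{(1)}(x)=\frac23x^2\varphi(x)\int_0^1\frac{\Theta(x^2u)\,\Theta(x^2(1-u))}{\sqrt{u(1-u)}}\,du>0\qquad(x>0).
\end{equation}
\end{theorem}

\begin{proof}
By the proof of Theorem \ref{exact}, $\sqrt nV_n^*$ is distributed as $w$ when $(k,t)$ has the density
\begin{equation}\label{pi}
\pi_n(k,t)=2p_n^{-1}A_{m,m}(t)B_{m,m}(n-t).
\end{equation}
Over a time $(1+m)^2$, the increment of $Y$ exceeds $2m$ in absolute value with probability at least $c$. By independence of increments,
\begin{equation}\label{small}
A_{m,m}(t),\ B_{m,m}(t)\le C\exp\{-ct/(1+m)^2\}.
\end{equation}
In this proof a quantity is called negligible if it is $O(n^{-J})$ for every $J$.

\emph{Step 1: expansion of $\pi_n$.} Put $y=(m+\frac16)/\sqrt n=w\ell+1/(6\sqrt n)$. Insert $L'$ terms of Lemma \ref{loctwo} and of Stirling's series into (\ref{pi}). This produces a finite sum
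\begin{equation}\label{gsum}
n^{-3/2}\sum_jn^{-j/2}g_j(y,u),
\end{equation}
where $g_j$ does not depend on $L'$ for $j<L'$. Each $g_j$ is a linear combination of functions $y^{-4-i-l}\rho_i(u/y^2)\tilde\rho_l((1-u)/y^2)$. As $y\to0$, one of the two arguments is at least $1/(2y^2)$. As $y\to\infty$, both are at most $y^{-2}$, and $\rho_i,\tilde\rho_l$ vanish to infinite order at $0$. So $g_j$, extended by zero, is a Schwartz function on $\mathbb R^2$ with support in $[0,\infty)\times[0,1]$. By Lemma \ref{loctwo} and (\ref{rho}),
\begin{equation}\label{g0}
\ell\,g_0(w\ell,u)=4w^2\varphi(w)\Theta(w^2u)\Theta(w^2(1-u)),\qquad g_1(y,1-u)=-g_1(y,u).
\end{equation}
On $\{m\ge n^{1/4}\}$, the $L^1$-distance between $\pi_n$ and (\ref{gsum}) is $O(n^{3/2-L'/4})$. This is $O(n^{-L/2})$ for $L'=2L+6$. On $\{m<n^{1/4}\}$ both have negligible $L^1$-norm: the first by (\ref{small}), the second because the $g_j$ vanish to infinite order at $y=0$.

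\emph{Step 2: removing the lattice.} Fix $g=g_j$. We compute the image under $w$ of the signed measure with density $n^{-3/2}g(y,u)$. Choose a smooth $\chi(u)\in[0,1]$ that vanishes outside $[n^{-1/4},1-n^{-1/4}]$, equals $1$ on $[2n^{-1/4},1-2n^{-1/4}]$ and satisfies $\chi^{(i)}=O(n^{i/4})$. Multiplying by $\chi$ changes the measure negligibly. So does discarding $w>n^{1/4}$ afterwards, since there $y\ge n^{1/8}/2$.

For fixed $w\le n^{1/4}$ we have $k/n=\eta(u):=u+w\ell(u)/\sqrt n$, and $\eta'=1+O(n^{-1/8})$ on $[n^{-1/4},1-n^{-1/4}]$. For fixed $k$ we have $|du/dw|=\ell/(\sqrt n\,\eta')$. The density of the image at $w$ is therefore
$$
\frac1n\sum_{k\in\ZZ}\Psi(k/n),\qquad\text{where}\quad\Psi(\eta(u))=\frac{\chi(u)\,\ell(u)\,g\big(w\ell(u)+1/(6\sqrt n),u\big)}{\eta'(u)}
$$
and $\Psi=0$ elsewhere. On the support of $\chi$ we have $w\ell^{(i)}=O(n^{i/4+1/8})$ for $i\ge1$. The chain rule then gives $\Psi^{(i)}=O(n^{i/2})$. By Poisson summation the Riemann sum differs from $\int\Psi$ by $O(n^{-i}n^{i/2})$ for every $i\ge2$, uniformly in $w$. Now undo the two truncations. Up to an error that is negligible in $L^1(dw)$, the density of the image is
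$$
\int_0^1\ell\,g\big(w\ell+1/(6\sqrt n),u\big)\,du.
$$

Expand this in powers of $1/(6\sqrt n)$. The Taylor remainder of order $i$ has $L^1(dw)$-norm at most $n^{-i/2}\iint|\partial_y^ig|\,dy\,du$. We obtain the asserted expansion with
$$
G_{(j)}'(w)=\sum_{i=0}^j\frac1{6^i\,i!}\int_0^1\ell\,(\partial_y^ig_{j-i})(w\ell,u)\,du.
$$
By (\ref{g0}), $G_{(0)}'$ is the density in (\ref{limits}), and $g_1$ contributes nothing to $G_{(1)}'$. Hence $G_{(1)}(x)=\frac16\int_0^1g_0(x\ell,u)\,du$, which is (\ref{G1}).
\end{proof}

We finally locate the point at which the two-sided limit law stops giving correct tail probabilities.

\begin{theorem}\label{zone}
Let $x_n^*=(\frac92\pi^2n\log n)^{1/8}$. As $n\to\infty$,
$$
\sup_{0\le x\le\kappa x_n^*}\Big|\frac{\bar G_n(x)}{\bar G(x)}-1\Big|\to0\quad\text{if }0<\kappa<1,\qquad\qquad
\frac{\bar G_n(\kappa x_n^*)}{\bar G(\kappa x_n^*)}\to\infty\quad\text{if }\kappa>1.
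$$
\end{theorem}

\begin{proof}
Fix $\kappa$ and let $x\le\kappa x_n^*$. The integral $Q(w)=\int_0^1\Theta(w^2u)\Theta(w^2(1-u))\,du$ is positive and tends to $1$ as $w\to\infty$. So $\bar G(x)\asymp(1+x)\varphi(x)$. For a large constant $K$ let
$$
\mathcal C=\{m^2\ge n/(K\log n),\ w\le n^{1/7}\}.
$$

\emph{Step 1: the set $\{w>x\}\setminus\mathcal C$ has $\pi_n$-mass $o(\bar G(x))$.} Bernstein's inequality for the Poisson law gives
\begin{equation}\label{bern}
A_{m,m}(t),\ B_{m,m}(t)\le C\exp\Big\{-\frac{m^2}{2(t+m)}\Big\}.
\end{equation}
We apply this to the factor of (\ref{pi}) with the shorter time $t_*=\min\{t,n-t\}\le2m^2/w^2$. If $m^2\ge n/(K\log n)$ and $w>n^{1/7}$, it gives $\pi_n\le C\exp(-cn^{2/7})$.

Now let $m^2<n/(K\log n)$ and $w>x$, and put $D=n/(1+m)^2$. For large $n$ we have $D\ge\frac K2\log n$ and $m^2/t_*\ge w^2-2m^2/n\ge x^2-1$. For $m\ge1$ it follows that
$$
\frac{m^2}{t_*+m}\ge x^2-1-\frac{x^4}m\ge x^2-1-C\sqrt{D\log n},
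$$
with $C$ independent of $K$. For $m<1$ the last expression is negative if $C$ is large, so the resulting bound remains true. By (\ref{small}), the other factor of (\ref{pi}) is at most $Ce^{-cD}$. If $K$ is large, we therefore have $\pi_n\le n^{-3}e^{-x^2/2}$ in both cases, for all large $n$. The pairs $(k,t)$ with $1\le k\le n$ have total measure $n^2$, which proves the claim.

\emph{Step 2: the set $\mathcal C$.} Here $t$ and $n-t$ lie in $[m^{7/5},3Km^2\log m]$ for large $n$. By Lemma \ref{locrel}, uniformly on $\mathcal C$,
$$
\pi_n(k,t)\sim n^{-3/2}g_0(w\ell,u)\,e^{\Xi},\qquad
\Xi=\frac{m^3}6\Big(\frac1{t^2}-\frac1{(n-t)^2}\Big)=\frac{w^3(1-2u)}{6\sqrt n\,\ell}.
$$
Note that $|\Xi|\le w^4/m=o(w^2)$. The logarithmic derivative of this approximation with respect to $m$ is $O((w^2+\log n)/m)=o(1)$. Sums over $m$ may thus be bounded above and below by integrals, at the price of a factor $1+o(1)$ and of moving the limits by at most $1$. Such a move multiplies $w$ by $1+O(n^{-1/3})$. Since $x^2=o(n^{1/3})$, it changes $\bar G(x)$ only by a factor $1+o(1)$, and it affects none of the estimates below. By (\ref{g0}), it suffices to prove the theorem with $\bar G_n(x)$ replaced by
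\begin{equation}\label{Qn}
\int_x^{n^{1/7}}4w^2\varphi(w)Q_n(w)\,dw,\qquad Q_n(w)=\int_{\{w^2\ell^2\ge1/(K\log n)\}}\Theta(w^2u)\Theta(w^2(1-u))\,e^{\Xi}\,du.
\end{equation}
Put $\vartheta=w^4/(6\sqrt n)$ and $r=w^2u$. Then
$$
\Xi=\frac\vartheta{\sqrt r}\cdot\frac{1-2u}{\sqrt{1-u}},\qquad\vartheta^2=\Big(\frac w{x_n^*}\Big)^8\,\frac{\pi^2}8\log n.
$$
By (\ref{rho}), $\log\Theta(r)\sim-\pi^2/(8r)$ as $r\to0$.

\emph{Step 3: $\kappa<1$.} Fix $\kappa'\in(\kappa,1)$. Because $\Xi=o(w^2)$, the range $w>\kappa'x_n^*$ contributes $o(\bar G(x))$ to (\ref{Qn}), as it does to $\bar G(x)$. It remains to show that $Q_n-Q\to0$ uniformly on $w\le\kappa'x_n^*$.

On the range of $u$ omitted from $Q_n$, the integrand of $Q$ tends to $0$ uniformly. Moreover $|\Xi|\le n^{-1/8+o(1)}/\ell$. By dominated convergence it is therefore enough to bound the contribution of $\{\Xi>1\}$ to $Q_n$. On this set $\Xi\le\vartheta/\sqrt r$, and so $r\le\vartheta^2$. Choose $\gamma$ with $\kappa'^8\pi^2/8<\gamma<\pi^2/8$. Since $\Theta(r)\le Ce^{-\gamma/r}$, the contribution is at most
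$$
C\frac{\vartheta^2}{w^2}\sup_{r>0}e^{\vartheta/\sqrt r-\gamma/r}=C\frac{w^6}{36n}e^{\vartheta^2/(4\gamma)}\le n^{-1/4+\kappa'^8\pi^2/(32\gamma)+o(1)}\to0.
$$

\emph{Step 4: $\kappa>1$.} Let $x=\kappa x_n^*$ and $x\le w\le x+1$. Put $r_*=\pi^4/(16\vartheta^2)$ and keep only those $u$ with $r_*\le r\le r_*(1+1/\log n)$. If $K$ is large, they belong to the range of integration of $Q_n$. They form an interval of length $n^{-1/4+o(1)}$, on which the integrand equals
$$
\exp\{(2/\pi^2+o(1))\vartheta^2\}=n^{\kappa^8/4+o(1)}.
$$
So $Q_n(w)\ge n^{(\kappa^8-1)/4+o(1)}\to\infty$ on $[x,x+1]$. This completes the proof.
\end{proof}

\section{Accuracy of critical values and $p$-values}
The first consequence of Section 2 is the exact rate in both of Ferger's limit theorems. For $\alpha\in(0,1)$ let $z_{\alpha,n},z,c_{\alpha,n},c_\alpha$ be the $(1-\alpha)$-quantiles of $H_n,H,G_n,G$, respectively.

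\begin{corollary}
We have
$$
\sqrt n\sup_x|H_n(x)-H(x)|\to\frac{\sqrt{2\pi}}{3e},\qquad\sqrt n\sup_x|G_n(x)-G(x)|\to\max_xG_{(1)}(x)>0.
$$
For fixed $\alpha$,
\begin{align}
z_{\alpha,n}&=z-\frac\pi{6\sqrt n}+\frac{z(z^2-1)(z^2-6)}{36}\,\frac{\log n}n+O(n^{-1}),\label{crit}\\
c_{\alpha,n}&=c_\alpha-\frac{G_{(1)}(c_\alpha)}{G'(c_\alpha)\sqrt n}+O(n^{-1}).\nonumber
\end{align}
\end{corollary}

\begin{proof}
The limits follow from Theorems \ref{one} and \ref{two}, since $x^2\varphi(x)$ is largest at $\sqrt2$. The densities $H'$ and $G'$ are smooth and positive on $(0,\infty)$, so the quantiles converge at rate $O(n^{-1/2})$. Taylor expansion at $z$ and $c_\alpha$ gives the two formulas.
\end{proof}

At a fixed level, both asymptotic tests are thus conservative for large $n$. For $\alpha=0.05$, where $z=2.795$, the two corrections in (\ref{crit}) have opposite signs. This accounts for the non-monotone critical values in Table 1 of \cite{F23}:
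\begin{center}
\begin{tabular}{l|cccc}
$n$&30&100&1000&10000\\\hline
Ferger's table, rounded&2.835&2.796&2.785&2.793\\
(\ref{crit}) without remainder&2.809&2.787&2.786&2.791
\end{tabular}
\end{center}

For very small $p$-values, in contrast, the Maxwell law $H$ is anti-conservative. One additional term repairs this at all levels simultaneously.

\begin{corollary}
As $n\to\infty$,
$$
\sup_{x\ge0}\Big|\frac{\bar H_n(x)}{\bar H(x)+n^{-1}(1+x^2)^{-1}}-1\Big|\to0.
$$
For a sequence $x_n\ge0$ we have $\bar H_n(x_n)/\bar H(x_n)\to1$ if and only if $x_n^2-2\log n-3\log\log n\to-\infty$.
\end{corollary}

\begin{proof}
Recall that $\bar H(x)\asymp(1+x)\varphi(x)$. The two corrections containing $\varphi$ in Theorem \ref{one} are $o(\bar H(x))$ for $x\le\log n$, and $o(n^{-1}(1+x^2)^{-1})$ for $x>\log n$. The same holds for the remainder if we split at $\sqrt{\log n}$. This proves the first claim. Consequently $\bar H_n(x_n)\sim\bar H(x_n)$ if and only if $n(1+x_n)^3e^{-x_n^2/2}\to\infty$, which is the stated condition.
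\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}
We keep the notation from the proof of Theorem \ref{exact}. In particular
$$
S(a)=\sum_{0\le j\le a}\frac{(j-a)^j}{j!}e^{(1+q)(a-j)},
$$
which is an entire function of $q$.

\begin{lemma}\label{strip}
For $q>0$, $0\le x<a$ and $y>0$,
$$
\sum_{t>0}e^{-qt}\,\PP\big(x+Y_t=y,\ 0\le x+Y\le a\text{ on }[0,t]\big)=\frac{S(x)S(a-y)}{S(a)}-S(x-y).
$$
\end{lemma}

\begin{proof}
The function $S$ vanishes on $(-\infty,0)$ and is continuous except for a jump of size $1$ at $0$. Off the integers it satisfies $S'(a)=(1+q)S(a)-S(a-1)$. Fix $y\ge0$. The process $x+Y$ can equal $y$ only at times in $y-x+\ZZ$, and a.s.\ none of these is a jump time. Let $\zeta$ be its exit time from $[0,a)$. By the change of variables formula and compensation of the jumps of $N$,
$$
e^{-qt}S(x+Y_t-y)-\sum_{0<r\le t}e^{-qr}1_{\{x+Y_r=y\}},
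$$
stopped at $\zeta$, is a bounded martingale. At time $\zeta$ the process $x+Y$ is negative or equal to $a$. Hence
$$
S(a-y)\,\mathbb E\big[e^{-q\zeta};\,x+Y_\zeta=a\big]-\mathbb E\sum_{0<t\le\zeta}e^{-qt}1_{\{x+Y_t=y\}}=S(x-y).
$$
For $y=0$ the sum vanishes a.s., so the first expectation equals $S(x)/S(a)$. For $y>0$ the second expectation is the left side of the assertion, because a path that reaches $a$ a.s.\ exceeds it immediately.
\end{proof}

Let $\psi(\theta)=\theta-1+e^{-\theta}$ and $s=\sqrt{2q}$, with the principal branch. For small $q$, the two roots of $\psi=q$ near $0$ are $\theta(\pm s)$, where
$$
\theta(s)=s+\frac{s^2}6+\frac{s^3}{36}+\cdots
$$
is holomorphic and $\psi'(\theta(s))\theta'(s)=s$. Put
$$
\tilde S(a)=\frac{\theta'(s)e^{a\theta(s)}-\theta'(-s)e^{a\theta(-s)}}s,\qquad
\Delta=\{q:\ |\Im q|\le\pi,\ -|\Im q|/\pi\le\Re q\le1\}.
$$
On $\Delta$ we have $\Re s\ge|s|/2$. From $\psi(\theta(s))=\psi(\theta(-s))$ we get
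\begin{equation}\label{roots}
e^{-\theta(-s)}-e^{-\theta(s)}=\theta(s)-\theta(-s).
\end{equation}

\begin{lemma}\label{scale}
For $q\in\Delta\setminus\{0\}$, the equation $\psi=q$ has exactly one root $\theta_+$ with nonnegative real part. This root is simple and holomorphic in $q$, and $\Re\theta_+>0$. For every sufficiently small $\delta>0$ the following hold uniformly in $q$ and $a\ge-1$.
\begin{enumerate}
\item[(i)] If $|q|\le2\delta$, then $\mathcal E(a):=S(a)-\tilde S(a)$ is holomorphic in $q$ and $O(e^{-ca})$. If also $q\in\Delta\setminus\{0\}$, then $\theta_+=\theta(s)$.
\item[(ii)] If $q\in\Delta$ and $|q|\ge\delta$, then $\Re\theta_+\ge c$ and $S(a)=e^{a\theta_+}/\psi'(\theta_+)+O(e^{-ca})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real $y$ we have $\psi(iy)=\cos y-1+i(y-\sin y)$. If $|y|>\pi$, then $|y-\sin y|>\pi$. If $0<|y|\le\pi$, then $|y-\sin y|=\int_0^{|y|}(1-\cos r)\,dr<\pi(1-\cos y)$. So for $q\in\Delta\setminus\{0\}$ no root lies on the imaginary axis.

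Roots with $\Re\theta\ge-1$ satisfy $|\theta|\le|q|+1+e$. Hence the number of roots in the right half-plane, counted with multiplicity, is constant on the connected set $\Delta\setminus\{0\}$. At $q=1$ it is one, by Rouch\'e's theorem applied to $(\theta-2)+e^{-\theta}$. At $q=0$ the only root with $\Re\theta\ge0$ is the double root $0$, because $|1-e^{-\theta}|<|\theta|$ elsewhere in that half-plane. By continuity and compactness there is $c\in(0,1)$ such that the only roots with $\Re\theta\ge-c$ are $\theta(\pm s)$ in case (i) and $\theta_+$ in case (ii), and none lies on $\Re\theta=-c$.

Termwise integration gives $\int_0^\infty e^{-\theta a}S(a)\,da=1/(\psi(\theta)-q)$ for large $\Re\theta$. So for $a>0$,
$$
S(a)-e^{-2a}=\frac1{2\pi i}\int e^{a\theta}\Big(\frac1{\psi(\theta)-q}-\frac1{\theta+2}\Big)d\theta
$$
along a vertical line far to the right. The bracket is $O(|\theta|^{-2})$ at infinity in $\Re\theta\ge-1$. Move the line to $\Re\theta=-c$. The residues are the stated main terms, and the new integral is $O(e^{-ca})$. Finally, $\tilde S(a)$ is even and holomorphic in $s$, hence holomorphic in $q$. For $-1\le a\le0$ all terms are bounded.
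\end{proof}

Both transforms in (\ref{hat}) are Fourier series in $\Im q$, up to an exponential factor. Thus for $q_0>0$,
\begin{equation}\label{inv}
A_{m,b}(t)=\frac1{2\pi i}\int_{q_0-i\pi}^{q_0+i\pi}e^{qt}\hat A(q)\,dq,
\end{equation}
and likewise for $B$. If $b=m$, then $q_0=0$ is also allowed, by (\ref{small}).

\begin{lemma}\label{locone}
Fix $J$. Uniformly in $t\ge1$ and $m>0$, with $y=m/\sqrt t$,
\begin{align*}
\tfrac t2A_{m,\infty}(t)&=\varphi(y)\big(y+a_1(y)t^{-1/2}+a_2(y)t^{-1}\big)+O\big(t^{-3/2}(1+y)^{-J}+t^{-1/2}e^{-cm}\big),\\
tB_{m,\infty}(t)&=\varphi(y)\big(y+b_1(y)t^{-1/2}+b_2(y)t^{-1}\big)+O\big(t^{-3/2}(1+y)^{-J}+t^{-1/2}e^{-cm}\big),
\end{align*}
where
\begin{align*}
a_1(y)&=\tfrac16(y^4-5y^2+2),&a_2(y)&=\tfrac1{72}(y^7-16y^5+59y^3-42y),\\
b_1(y)&=-\tfrac16(y^4-3y^2),&b_2(y)&=\tfrac1{72}(y^7-12y^5+27y^3-6y).
\end{align*}
\end{lemma}

\begin{proof}
Let $b\to\infty$ in (\ref{hat}), for $0<q\le1$. Monotone convergence and Lemma \ref{scale}(ii) give
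$$
\hat A=e^{-\theta_+}S(m)-S(m-1),\qquad\hat B=e^{-m\theta_+}.
$$
These formulas continue the transforms holomorphically to a neighbourhood of $\Delta\setminus\{0\}$, and they are bounded near $0$. The integrand of (\ref{inv}) has period $2\pi i$ for $\Re q>0$. By analyticity it has equal values on the two horizontal sides of $\Delta$. So we may integrate along the polygon $-1-i\pi\to0\to-1+i\pi$, on which $\Re q\le-|q|/4$.

By Lemma \ref{scale}(ii), the part $|q|\ge\delta$ contributes $O(e^{-c(m+t)})$. On the rest put $\lambda=ms$. By Lemma \ref{scale}(i) and (\ref{roots}),
$$
\hat A=\frac{\theta(s)-\theta(-s)}s\,\theta'(-s)\,e^{\lambda\theta(-s)/s}+\big[e^{-\theta(s)}\mathcal E(m)-\mathcal E(m-1)\big],\qquad\hat B=e^{-\lambda\theta(s)/s}.
$$
By Cauchy's estimate, the bracket is a constant of size $O(e^{-cm})$ plus $O(|s|e^{-cm})$. The constant contributes $O(e^{-c(m+t)})$, as one sees by integrating $e^{qt}$ explicitly. The other part contributes $O(t^{-3/2}e^{-cm})$.

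Now regard $\lambda$ and $s$ as independent variables. For $\Re\lambda\ge|\lambda|/2$ and $s$ in a small disc, both main terms are $O(e^{-|\lambda|/4})$. Their Taylor series in $s$ are
\begin{gather*}
2e^{-\lambda}\Big[1+s\Big(\frac\lambda6-\frac13\Big)+s^2\Big(\frac{\lambda^2}{72}-\frac\lambda{12}+\frac19\Big)+\cdots\Big],\\
e^{-\lambda}\Big[1-\frac{s\lambda}6+s^2\Big(\frac{\lambda^2}{72}-\frac\lambda{36}\Big)+\cdots\Big],
\end{gather*}
with polynomial coefficients inside the brackets. The remainder after $L$ terms is $O(|s|^Le^{-|\lambda|/4})$, and it contributes $O((\sqrt t+m)^{-L-2})$.

In the individual terms, extend the two segments to infinite rays. This costs $O(e^{-c(m+t)})$. The inverse Laplace transform of $e^{-ms}$ is $t^{-1}y\varphi(y)$. Differentiating in $m$ shows that the inverse transform of $s^j\lambda^ie^{-\lambda}$ is
$$
t^{-1-j/2}\,y^i\,\mathrm{He}_{i+j+1}(y)\,\varphi(y),
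$$
where $\mathrm{He}_l=(-1)^l\varphi^{(l)}/\varphi$. The terms with $j\le2$ give the stated polynomials. With $L=J+3$, all others fit into the remainder.
\end{proof}

Let $\rho$ be the density of the exit time of Brownian motion from $(-1,1)$. Its Laplace transform at $\lambda^2/2$ is $1/\cosh\lambda$. With $h(r)=(2\pi r^3)^{-1/2}e^{-1/(2r)}$, its two classical series \citep{BS} are
\begin{equation}\label{rho}
\rho(r)=2h(r)\,\Theta(1/r)=\frac\pi2e^{-\pi^2r/8}\,\Theta(\pi^2r/4).
\end{equation}

\begin{lemma}\label{loctwo}
There are Schwartz functions $\rho_j,\tilde\rho_j$ vanishing on $(-\infty,0]$, with $\rho_0=\tilde\rho_0=\rho$ and $\tilde\rho_1=-\rho_1$, such that the following holds. For every $L$, with $\mu=m+\frac16\to\infty$ and uniformly in $t$,
\begin{align*}
A_{m,m}(t)&=\sum_{j<L}\mu^{-2-j}\rho_j(t/\mu^2)+O(\mu^{-2-L}),\\
2B_{m,m}(t)&=\sum_{j<L}\mu^{-2-j}\tilde\rho_j(t/\mu^2)+O(\mu^{-2-L}).
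\end{align*}
Moreover, $\rho_j(r)$ and $\tilde\rho_j(r)$ are $O(e^{-\gamma r})$ for every $\gamma<\pi^2/8$.
\end{lemma}

\begin{proof}
Let $q\in\Delta$ with $\Re q\ge0$, and let $m$ be large. By analytic continuation, (\ref{hat}) with $b=m$ holds wherever $S(2m)\neq0$. For $|q|\ge\delta$, Lemma \ref{scale}(ii) gives $\hat A,\hat B=O(e^{-cm})$.

For $|q|\le\delta$ write $\theta(\pm s)=\pm sd_1+s^2d_2$ and $\theta'(\pm s)=d_3e^{\pm sd_4}$. The functions $d_1,\ldots,d_4$ are even and holomorphic in $s$, with values $1,\frac16,1,\frac13$ at $0$. Then
$$
\tilde S(a)=\frac{2d_3}se^{as^2d_2}\sinh\big(s(ad_1+d_4)\big),\qquad|\tilde S(a)|\asymp e^{a\Re\theta(s)}\min\{a,1/|s|\}\quad(a\ge1).
$$
The second relation uses $|1-e^{-z}|\asymp\min\{|z|,1\}$ for $|\arg z|\le\pi/3$. In particular $c\le|\tilde S(a)|\le C|\tilde S(2m)|$ for $1\le a\le2m$. So replacing $S$ by $\tilde S$ in (\ref{hat}) causes an error $O(e^{-cm})$. Now use
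$$
\sinh x\,\sinh(y-d)-\sinh(x-d)\sinh y=\sinh d\,\sinh(y-x)
$$
together with (\ref{roots}), which reads $e^{-s^2d_2}\sinh(sd_1)=sd_1$. We obtain
\begin{equation}\label{sinh}
\begin{split}
\hat A&=2d_1d_3\,e^{ms^2d_2}\,\frac{\sinh(msd_1)}{\sinh(s(2md_1+d_4))}+O(e^{-cm}),\\
2\hat B&=2e^{-ms^2d_2}\,\frac{\sinh(s(md_1+d_4))}{\sinh(s(2md_1+d_4))}+O(e^{-cm}).
\end{split}
\end{equation}

Put $\varepsilon=1/\mu$ and $\lambda=\mu s$, so that $s=\varepsilon\lambda$ and $ms=(1-\varepsilon/6)\lambda$. Regard the main terms of (\ref{sinh}) as functions of $(\lambda,\varepsilon)$. They are even in $\lambda$. Fix $0\le\gamma<\pi^2/8$ and consider the set $\{\Re\lambda\ge0,\ \Re(\lambda^2/2)\ge-\gamma\}$. It stays away from the nonzero zeros of $\sinh2\lambda$, and on it $\Re\lambda\ge|\lambda|/2$ for large $|\lambda|$.

Let $\varepsilon$ be complex with $|\varepsilon|\le c_0/(1+|\lambda|)$. The arguments of $\sinh$ are then $\lambda(1+O(c_0))$ and $2\lambda(1+O(c_0))$, and $ms^2d_2=O(c_0|\lambda|)$. For small $c_0$, both main terms are therefore holomorphic and $O(e^{-|\lambda|/4})$. By Cauchy's estimates, their $j$-th Taylor coefficients in $\varepsilon$ are $O((1+|\lambda|)^je^{-|\lambda|/4})$. The remainders after $L$ terms are $O(\varepsilon^L(1+|\lambda|)^Le^{-|\lambda|/4})$ as long as $\varepsilon+|s|\le c_0/2$. For the remainders we need only $\gamma=0$, and then this condition holds for small $\delta$ and large $m$.

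As functions of $p=\lambda^2/2$, the coefficients are holomorphic in $\Re p>-\pi^2/8$ and are $O(e^{-c\sqrt{|p|}})$ in each half-plane $\Re p\ge-\gamma$. Hence they are Laplace transforms of Schwartz functions $\rho_j,\tilde\rho_j$ which vanish on $(-\infty,0]$ and are $O(e^{-\gamma r})$. The first two terms of the expansions are
$$
\frac1{\cosh\lambda}\Big(1\pm\frac\varepsilon6(\lambda^2-\lambda\coth\lambda)\Big),
$$
with the upper sign for $\hat A$ and the lower sign for $2\hat B$. Finally apply (\ref{inv}) with $q_0=0$ and substitute $q=p/\mu^2$. Extending the integrals of the individual terms to the whole imaginary axis costs $O(e^{-cm})$.
\end{proof}

\begin{lemma}\label{locrel}
Fix $K$. As $m\to\infty$, uniformly in $m^{7/5}\le t\le Km^2\log m$,
$$
A_{m,m}(t)\sim m^{-2}\rho(t/m^2)\,e^{m^3/(6t^2)},\qquad2B_{m,m}(t)\sim m^{-2}\rho(t/m^2)\,e^{-m^3/(6t^2)}.
$$
\end{lemma}

\begin{proof}
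By passing to subsequences we may assume that $r=t/m^2$ is bounded away from $0$ or tends to $0$.

In the first case $m^3/t^2\to0$. By (\ref{rho}), $\rho(t/\mu^2)\sim\rho(r)\asymp e^{-\pi^2r/8}$. The assertion follows from Lemma \ref{loctwo}, with $L>K\pi^2/8$ and with $\gamma$ such that $K(\pi^2/8-\gamma)<1$.

In the second case let upper signs refer to $A$ and lower signs to $2B$. Put
$$
T=t\pm m/3,\qquad s_0=m/T,\qquad q_0=s_0^2/2,\qquad\nu=ms_0.
$$
Then $\nu\to\infty$, $\nu=O(m^{3/5})$ and $ms_0^3\to0$. Over the full line $\Re q=q_0$,
$$
\frac1{2\pi i}\int e^{qT-ms}\,dq=m^{-2}h(T/m^2)=\frac1T\sqrt{\frac\nu{2\pi}}\,e^{-\nu/2}=:I.
$$
The integral of the absolute value is $O(I)$. To see this, put $q=q_0(1+i\xi)$ and use $\Re\sqrt{1+i\xi}\ge1+c\min\{\xi^2,|\xi|^{1/2}\}$.

Now apply (\ref{inv}) with this $q_0$. For $|s|\le8s_0$, the main terms of (\ref{sinh}) equal $2e^{-ms\pm mq/3}(1+o(1))$. For $|s|>8s_0$ and $|q|\le\delta$ they are $O(e^{-m|s|/4})$, and so they contribute $O(T^{-1}e^{q_0t-2\nu})=o(I)$. The part $|s|>8s_0$ of the integral defining $I$ is $o(I)$ in the same way. The errors in (\ref{sinh}) and the part $|q|\ge\delta$ contribute $O(e^{q_0t-cm})=o(I)$. Altogether the quantity in question equals $2I(1+o(1))$.

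Since $m^2/(2T)=m^2/(2t)\mp m^3/(6t^2)+O(m^4/t^3)$ and $\rho(r)\sim2h(r)$ as $r\to0$, this is the assertion.
\end{proof}

\end{document}
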